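\documentclass[12pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,tikz,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\allowdisplaybreaks

\begin{document}

\title{The Quantum Query Complexity of\\ Random Subgraph Detection}
\author{Claude}
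\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the planted dense subgraph problem, one must decide whether an Erd\H{o}s--R\'enyi graph with $n$ vertices and edge density $q$ hides $k$ vertices among which the density is $p>q$. When the graph is read through classical edge queries, the problem appears to have a statistical-computational gap even for $k\gg\sqrt n$. About $n^2/k^2$ queries are enough in principle, while the efficient degree test uses about $n^3/k^3$.

We show that with quantum queries this gap disappears, and we determine the complexity up to a constant factor. Let $\chi^2$ be the chi-square distance between the two edge distributions. Our main result is that every quantum algorithm, whatever its running time, needs $\Omega\big((n/k)^{3/2}/\chi\big)$ queries. A polynomial-time quantum degree test attains this bound whenever $k^2\chi^2\ge Cn\log n$. The result covers all planting and noise distributions with a bounded likelihood ratio, including graphs whose densities, or whose density gap, decay polynomially in $n$. In the same regime, finding one planted vertex takes $\tilde\Theta\big((n/k)^{3/2}/\chi\big)$ queries, and finding all of them takes $\tilde\Theta(\sqrt{nk}/\chi)$. The lower bound also implies that every classical Boolean formula for detection has size $\Omega\big(n^3/(k^3\chi^2)\big)$.
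\end{abstract}

\section{Introduction}

The planted dense subgraph ($\s{PDS}$) model is a basic test case for community detection. Much is known about its statistical and computational limits when the whole graph is observed \cite{ACV14,HWX15}. A large community can be detected from a small part of the graph, and it is then natural to ask how small this part can be.

Huleihel, Mazumdar and Pal \cite{HMP21}, following \cite{RS20,MAC20}, found two different answers. An exhaustive scan needs about $n^2/(k^2\chi^4)$ edge queries, whereas their efficient test, which looks for vertices of high degree, needs about $n^3/(k^3\chi^2)$. They conjectured that no efficient test exists in between. They also asked what happens when the edge densities decay with $n$, and what happens for recovery.

In this paper we study these questions for algorithms that query the graph in superposition. The answer turns out to be simpler than the classical one, and it needs no hardness conjecture: throughout the regime where the degree test applies, its quantum version is optimal among all algorithms.

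\subsection{Model Formulation and Goal}

We work with the general submatrix model of \cite{HMP21}. Let $\calP\ne\calQ$ be distributions on a finite alphabet $\calX$, where $\calQ$ has full support. The input is an array $\s X=(\s X_e)$ indexed by the unordered pairs $e\subset[n]$.

\begin{definition}[Planted model]
Under $\calH_0$, the entries of $\s X$ are independent with law $\calQ$. Under $\calH_1$, a set $\calK\subset[n]$ of size $k$ is drawn uniformly. Given $\calK$, the entries are independent, with $\s X_e\sim\calP$ if $e\subset\calK$ and $\s X_e\sim\calQ$ otherwise.
\end{definition}

Throughout, $2\le k\le n/2$, and we write
\begin{align*}
\delta\triangleq\frac kn,\qquad \ell(a)\triangleq\frac{\calP(a)}{\calQ(a)},\qquad \chi^2\triangleq\bE_{\calQ}(\ell-1)^2 .
\end{align*}
The alphabet and both distributions may depend on $n$. Our only assumption is that
\begin{align}
\ell(a)\le L\quad\text{for all }a\in\calX,\label{eq:L}
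\end{align}
for a constant $L$. The constants $c,C>0$, and those hidden in asymptotic notation, depend only on $L$. The notation $\tilde\Theta$ also hides powers of $\log n$.

The $\s{PDS}$ model is the case $\calP=\s{Bern}(p)$ and $\calQ=\s{Bern}(q)$. There $\chi^2=\frac{(p-q)^2}{q(1-q)}$, and \eqref{eq:L} reads $p\le Lq$. Planted clique is the case $p=1$, $q=1/2$.

\begin{definition}[Quantum edge queries]
A query applies the unitary $\sum_e\Pi_e\otimes Y(\s X_e)$. Here $\Pi_e$ projects the index register onto the pair $e$, and $Y(a)$, $a\in\calX$, are fixed unitaries on an answer register.
\end{definition}

Our lower bounds hold for every choice of $Y$. Our algorithms use the standard one, which adds or subtracts $a$ according to a control register. Between queries, an algorithm may apply any unitary that does not depend on $\s X$. Measurements are deferred to the end, so adaptive and randomized algorithms are included.

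\begin{problem}[Detection and recovery]
A detection algorithm $\calA_n$ outputs a bit, and its risk is $\s R(\calA_n)\triangleq\pr_{\calH_0}(\calA_n=1)+\pr_{\calH_1}(\calA_n=0)$. For $1\le r\le k$, an algorithm solves $r$-recovery if it outputs $r$ distinct vertices which, under $\calH_1$, all lie in $\calK$ with probability at least $2/3$.
\end{problem}

Our goals are to find the least number of queries $\s Q$ needed for these tasks, and to decide whether efficient algorithms attain it.

\subsection{Related Work and Main Contributions}

R\'acz and Schiffer \cite{RS20} showed that detecting a planted clique takes $\tilde\Theta(n^2/k^2)$ classical queries. Mardia, Asi and Chandrasekher \cite{MAC20} gave the sublinear-time degree test, and \cite{HMP21} studied both tests for general edge distributions. Mardia, Verchand and Wein \cite{MVW24} proved that the exponent in $n^3/k^3$ is optimal among non-adaptive low-degree algorithms. Huleihel \cite{Hul26} treated arbitrary planted graphs under non-adaptive queries. All of these works concern classical queries.

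For quantum queries, the hybrid argument of \cite{BBBV97} gives the lower bound $\Omega(n/(k\chi))$; see \eqref{eq:hybrid} below. Going beyond such search-type bounds has long been difficult for subgraph problems. The first superlinear bounds were obtained recently by Gilani and Zhou \cite{GZ26}, and for triangles by Cornelissen, Gilani and Zhou \cite{CGZ26}. These results concern a pattern of fixed size. We know of no earlier tight quantum lower bound for planted clique or $\s{PDS}$ with $k\gg\sqrt n$.

Our main contribution is such a bound. The matching algorithms are direct combinations of the degree test with known quantum subroutines.

The proof purifies the input, as in \cite{Amb02,Zha19}, and compares the two hypotheses through a linear map that almost commutes with queries. This scheme underlies the average-case adversary method \cite{BBH17} and the transfer operators of Belovs \cite{Bel26}. Slowly varying cutoffs appear in the adversary constructions of \cite{BR14}, and the role of the Hellinger distance in quantum sampling is from \cite{Bel19}. The new ingredient is the map itself. We write the operation of planting as a polynomial in the indicator vector of $\calK$, and we evaluate this polynomial at the \emph{centered} indicator vector. This makes its terms orthogonal, at a cost of only $\chi\delta^{3/2}$ per query.

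\subsection{Main Results}

Our algorithms require the condition
\begin{align}
k^2\chi^2\ge Cn\log n,\label{eq:regime}
\end{align}
for a large enough $C$. This is also the condition for the classical degree test in \cite{HMP21}. Our lower bounds do not require it.

\begin{theorem}[Detection]\label{thm:det}
The following statements hold.
\begin{enumerate}
\item (Lower bound) Every quantum algorithm $\calA_n$ that makes $\s Q$ queries satisfies
\begin{align*}
\s R(\calA_n)\ge1-C\big(\s Q\,\chi\,\delta^{3/2}\big)^{1/3}.
\end{align*}
In particular, $\s R(\calA_n)\ge1-o(1)$ if $\s Q=o\big((n/k)^{3/2}/\chi\big)$.
\item (Upper bound) Assume \eqref{eq:regime}. For every $t\ge1$ there is an algorithm with risk at most $2^{-t}+1/n$ that makes $O\big(t\,(n/k)^{3/2}/\chi\big)$ queries. In the $\s{PDS}$ model it runs in time polynomial in $n$ and $t$.
\end{enumerate}
\end{theorem}

Under \eqref{eq:regime}, the bounded-error quantum query complexity of detection is therefore
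\begin{align*}
\Theta\left(\sqrt{\frac{n^3}{k^3\chi^2}}\right),
\end{align*}
with or without a restriction to polynomial time. Up to logarithms, this is the square root of the conjectured classical \emph{computational} threshold. It is larger, for fixed $p$ and $q$, than the square root of the classical statistical threshold. With $k=\Theta(n^\beta)$ and $\s Q=\Theta(n^\alpha)$, we obtain the following phase transitions.
\begin{enumerate}
\item \emph{Fixed densities.} For $\beta>1/2$, detection is impossible if $\alpha<\frac32(1-\beta)$ and easy if $\alpha>\frac32(1-\beta)$. See Fig.~\ref{fig:phase}.
\item \emph{Decaying densities.} Let $q=n^{-\gamma}$ with $p/q>1$ fixed, or let $q=1/2$ with $p-q=n^{-\gamma/2}$. For $\beta>(1+\gamma)/2$, the transition from impossible to easy occurs at $\alpha=\frac32(1-\beta)+\frac\gamma2$.
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.3,font=\footnotesize]
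\filldraw[fill=blue!20] (0,1.5)--(5,0)--(5,4)--(0,4)--cycle;
\filldraw[fill=gray!25] (0,0)--(5,0)--(0,1.5)--cycle;
\draw[dashed] (0,2)--(5,0);
\draw[dotted,thick] (0,3)--(5,0);
\draw[->] (0,0)--(5.4,0) node[right]{$\beta$};
\draw[->] (0,0)--(0,4.3) node[above]{$\alpha$};
\node[below] at (0,0){$\frac12$}; \node[below] at (5,0){$1$};
\node[left] at (0,1.5){$\frac34$}; \node[left] at (0,2){$1$};
\node[left] at (0,3){$\frac32$}; \node[left] at (0,4){$2$};
\node at (1.3,0.45){Impossible};
\node at (3,2.9){Quantum polynomial time};
\end{tikzpicture}
\caption{Quantum phase diagram for fixed $p$ and $q$. The dashed line is the classical statistical threshold. The dotted line is the conjectured classical computational threshold.}
\label{fig:phase}
\end{figure}

\begin{theorem}[Recovery]\label{thm:rec}
Let $k\le n/12$ and $1\le r\le k$.
\begin{enumerate}
\item (Lower bound) Every quantum algorithm for $r$-recovery makes
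\begin{align*}
\s Q=\Omega\Big(\frac{\delta^{-3/2}+r\delta^{-1/2}}{\chi}\Big)
\end{align*}
queries.
\item (Upper bound) Under \eqref{eq:regime}, $r$-recovery can be solved with
\begin{align*}
\s Q=O\Big(\frac{\min\{r,\chi^{-2}\}\,\delta^{-3/2}+r\delta^{-1/2}}{\chi}\,\log^2n\Big)
\end{align*}
queries, and in polynomial time in the $\s{PDS}$ model.
\end{enumerate}
\end{theorem}

These bounds match up to logarithms if $r=O(1)$, if $r\ge n/(k\chi^2)$, or if $\chi=\Theta(1)$. The second case includes $r=k$ by \eqref{eq:regime}, so exact recovery takes $\tilde\Theta(\sqrt{nk}/\chi)$ queries.

Theorem~\ref{thm:det} also gives unconditional evidence for the classical conjecture of \cite{HMP21}, with the same dependence on $\chi$ as their efficient test.

\begin{corollary}[Classical formulas]
In the $\s{PDS}$ model, every formula of AND, OR and NOT gates in the adjacency entries that has risk at most $1/2$ has $\Omega\big(n^3/(k^3\chi^2)\big)$ leaves.
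\end{corollary}
\begin{proof}
A formula with $m$ leaves can be evaluated with error at most $1/10$ using $O(\sqrt m)$ quantum queries \cite{Rei11}. The resulting algorithm has risk at most $7/10$, and Theorem~\ref{thm:det} applies.
\end{proof}

Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bounds.

\section{Algorithms and Upper Bounds}\label{sec:upper}

We use three known subroutines, all computationally efficient.
\begin{itemize}
\item \emph{Mean estimation} \cite{KO23}. Given a circuit that samples a real random variable with standard deviation $\sigma$, one can estimate its mean to within $\sigma/m$, with probability at least $2/3$, using $O(m)$ calls to the circuit and its inverse.
\item \emph{Robust search} \cite{HMW03}. Given bounded-error quantum procedures for $m$ bits, one can compute their OR with bounded error using $O(\sqrt m)$ calls.
\item \emph{Exact search} \cite{BHMT02}. If a known number $j\ge1$ of $m$ items are marked, one can find a marked item with certainty using $O(\sqrt{m/j})$ calls to an exact membership oracle.
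\end{itemize}

\subsection{Quantum Degree Test}

Let $g\triangleq\ell-1$. For a vertex $v$, a set $S\subset[n]\setminus\{v\}$ and $\lambda\in(0,1]$, the procedure $\s{Test}(v,S,\lambda)$ estimates the mean of $g(\s X_{uv})$ over a uniform $u\in S$. It uses mean estimation with $m=\lceil8\sqrt{2L}/(\lambda\chi)\rceil$, and outputs $1$ if the estimate is at least $\lambda\chi^2/2$. Since $\chi^2\le L$, it makes $O(1/(\lambda\chi))$ queries.

\begin{lemma}\label{lem:test}
Fix $\calK$, with $\calK=\emptyset$ under $\calH_0$. Suppose that $|S|\lambda^2\chi^2\ge C\log n$, and that $|S\cap\calK|\ge\lambda|S|$ if $v\in\calK$. Then, outside a set of inputs of probability at most $n^{-3}$, $\s{Test}(v,S,\lambda)$ outputs $\Ind\{v\in\calK\}$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
We have $|g|\le L$, $\bE_\calQ g=0$, $\bE_\calP g=\bE_\calQ g^2=\chi^2$ and $\bE_\calP g^2\le L\chi^2$. So the average of $g(\s X_{uv})$ over $u\in S$ has expectation $0$ if $v\notin\calK$, and at least $\lambda\chi^2$ if $v\in\calK$. By Bernstein's inequality, except with probability $3\exp(-c|S|\lambda^2\chi^2)\le n^{-3}$, this average is within $\lambda\chi^2/4$ of its expectation and the average of $g^2(\s X_{uv})$ is at most $2L\chi^2$. On such inputs, with probability at least $2/3$, the estimation error is at most $\sqrt{2L}\chi/m\le\lambda\chi^2/8$.
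\end{proof}

\begin{algorithm}[t]
\caption{\texttt{Quantum Degree Test}}\label{alg:deg}
\begin{algorithmic}[1]
\STATE Draw $\lceil3/\delta\rceil$ vertices independently and uniformly.
\STATE Using robust search with error at most $1/10$, compute the OR of $\s{Test}(v,[n]\setminus\{v\},\delta/2)$ over the drawn vertices $v$.
\STATE Repeat both steps $O(t)$ times. Decide $\calH_1$ if most repetitions return $1$.
\end{algorithmic}
\end{algorithm}

Consider Algorithm~\ref{alg:deg}. Lemma~\ref{lem:test} applies by \eqref{eq:regime} and because $(k-1)/(n-1)\ge\delta/2$. Under either hypothesis, outside a set of inputs of probability $n^{-2}$, all $n$ tests therefore compute membership in $\calK$ with bounded error. On such inputs, one repetition returns $1$ with probability at most $0.1$ under $\calH_0$, and at least $0.9(1-e^{-3})>0.85$ under $\calH_1$. Hence the risk is at most $2^{-t}+2n^{-2}$. Each repetition makes $O(\delta^{-1/2})\cdot O(1/(\delta\chi))$ queries. This proves item 2 of Theorem~\ref{thm:det}.

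\subsection{Recovery From a Seed}

Let $s\triangleq\min\{r,\lceil C\chi^{-2}\log n\rceil\}$. We find planted vertices one at a time by exact search. The first $j$ of them take $O\big(\sum_{i<j}\sqrt{n/(k-i)}\big)=O(j\delta^{-1/2})$ membership calls. While finding the first $s$ vertices, we answer these calls with $\s{Test}(v,[n]\setminus\{v\},\delta/2)$. Let $S$ be the set found. If $s<r$, we answer all later calls with the cheaper procedure $\s{Test}(v,S,1)$.

Each test is repeated $O(\log n)$ times and then uncomputed. On inputs where Lemma~\ref{lem:test} holds for every $v$, this implements the membership oracle up to error $O(n^{-5})$. There are $O(n)$ calls, so replacing either stage by its exact version changes the output law by $O(n^{-2})$ in total variation. After replacing the first stage, $S$ is a subset of $\calK$ that is independent of $\s X$ given $\calK$. Lemma~\ref{lem:test} then applies to the second stage, which can be replaced as well. The number of queries is
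\begin{align*}
O\Big(s\delta^{-1/2}\cdot\frac{\log n}{\delta\chi}+r\delta^{-1/2}\cdot\frac{\log n}{\chi}\Big),
\end{align*}
which proves item 2 of Theorem~\ref{thm:rec}.

\section{Statistical Lower Bounds}\label{sec:lower}

We prove that planting barely moves the state of the algorithm. We first place the null run and the planted run in one Hilbert space. We then construct an operator that is close to the identity on the relevant states, and show that it nearly turns a null query into a planted query. All bounds on vectors below are in the Hilbert norm, and all bounds on operators are in the operator norm.

\subsection{Purified Runs}

Give each pair $e$ a register $\mathbb C^\calX$, and define
\begin{align*}
\ket\calQ\triangleq\sum_a\sqrt{\calQ(a)}\ket a,\qquad\ket\calP\triangleq\sum_a\sqrt{\calP(a)}\ket a,\qquad V_e\triangleq\sum_a\ket a\bra a_e\otimes Y(a).
\end{align*}
A run under $\calH_0$ is obtained by starting every pair register in $\ket\calQ$ and using the query $O\triangleq\sum_e\Pi_eV_e$. Let $\psi_t$ be the joint state after $t$ queries and the unitary that follows them.

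Let $R$ be the rotation in the plane spanned by $\ket\calP$ and $\ket\calQ$ that maps $\ket\calP$ to $\ket\calQ$, extended by the identity. Then
\begin{align*}
\|R-I\|^2=\big\|\ket\calP-\ket\calQ\big\|^2=\bE_\calQ(\sqrt\ell-1)^2\le\chi^2 .
\end{align*}
Write $R_e$ for $R$ acting on register $e$. The unitary $V_e'\triangleq R_eV_eR_e^\dagger$ satisfies $\|V'_e-V_e\|\le2\chi$.

Let $z\in\{0,1\}^n$ be the indicator vector of $\calK$. A run given $\calK$ starts the registers $e\subset\calK$ in $\ket\calP$. Changing the basis of these registers by $R$ does not affect the algorithm's output. In the new basis, the run starts from $\psi_0$ and uses the query
\begin{align*}
O^z\triangleq\sum_e\Pi_eV_e^z,\qquad V^z_e\triangleq V_e+z_uz_v(V_e'-V_e)\quad\text{for }e=\{u,v\}.
\end{align*}
Let $\psi^z_t$ denote its states.

For a vector-valued function $f$ of $z$, let $\|f\|_k^2\triangleq\bE\|f(z)\|^2$, where $z$ is uniform among the vectors of weight $k$. Define $\|f\|_\delta$ in the same way, with $z$ having independent $\s{Bern}(\delta)$ coordinates.

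\begin{theorem}[Stability under planting]\label{thm:stab}
Let $\rho\triangleq\s Q\chi\delta^{3/2}$. Then $\|\psi^z_{\s Q}-\psi_{\s Q}\|_k\le C\rho^{1/3}$.
\end{theorem}

The acceptance probabilities of two unit vectors differ by at most their distance. So Theorem~\ref{thm:stab} implies item 1 of Theorem~\ref{thm:det}.

We record what the usual hybrid argument gives. Since $\bE z_uz_v\le\delta^2$ and the $\Pi_e$ are orthogonal, $\|(O^z-O)\psi_t\|_k\le2\chi\delta$. Summing over $t$ yields
\begin{align}
\|\psi^z_{\s Q}-\psi_{\s Q}\|_k\le2\s Q\chi\delta=2\rho\,\delta^{-1/2}.\label{eq:hybrid}
\end{align}
This proves Theorem~\ref{thm:stab} when $\delta$ is bounded below. From now on, we assume that $\delta$ is smaller than a suitable constant.

The next lemma lets us compute with independent coordinates.

\begin{lemma}\label{lem:slice}
There is an absolute constant $C_0\ge1$ such that $\|f\|_k\le C_0^{j+1}\|f\|_\delta$ for every vector-valued polynomial $f(z)$ of degree at most $j$.
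\end{lemma}
\begin{proof}
Let $h(m)$ be the mean of $\|f(z)\|^2$ over the vectors of weight $m$. It is a polynomial in $m$ of degree at most $2j$, and it is nonnegative on $\{0,\dots,n\}$. As $k\le n/2$, Stirling's formula shows that $\s{Binomial}(n,\delta)$ gives mass at least $c/\sqrt k$ to each integer in $[k,k+\sqrt k]$. Hence
\begin{align*}
\Sigma\triangleq\sum_{k\le m\le k+\sqrt k}h(m)\le C\sqrt k\,\|f\|_\delta^2 .
\end{align*}
Let $a\triangleq\lfloor\sqrt k/(2j+2)\rfloor$. If $a=0$, then $\|f\|_k^2=h(k)\le\Sigma\le C(2j+2)\|f\|_\delta^2$.

Otherwise, for each $b\in[a]$, interpolate $h$ at the nodes $k+b+ia$, $0\le i\le2j$. The $i$th Lagrange coefficient at the point $k$ has absolute value at most $\frac{(2j+1)!}{i!(2j-i)!}\le(2j+1)4^j$. The node sets for different $b$ are disjoint and lie in $[k,k+\sqrt k]$. Averaging over $b$ gives $h(k)\le(2j+1)4^j\,\Sigma/a$. The claim follows since $\sqrt k/a\le4j+4$.
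\end{proof}

\subsection{The Centered Transfer Operator}

On register $e$, let $\Lambda_e$ be the diagonal matrix with entries $\sqrt{\ell(a)}$, and define
\begin{align*}
E_e\triangleq R_e\Lambda_e,\qquad\Delta_e\triangleq E_e-I,\qquad B_e\triangleq\Delta_e^\dagger\Delta_e .
\end{align*}
The matrix $\Lambda_e$ commutes with $V_e$ and maps $\ket\calQ$ to $\ket\calP$. Therefore
\begin{align}
E_eV_e=V'_eE_e,\qquad E_e\ket\calQ=\ket\calQ,\qquad B_e\ket\calQ=0.\label{eq:inter}
\end{align}
By \eqref{eq:L}, $\|\Delta_e\|\le2\sqrt L$. Moreover, $[\Delta_e,V_e]=[R_e,V_e]\Lambda_e$ and $[\Delta_e^\dagger,V_e]=\Lambda_e[R_e^\dagger,V_e]$ both have norm at most $2\sqrt L\chi$. Thus
\begin{align}
0\preceq B_e\preceq4L,\qquad\|[B_e,V_e]\|\le8L\chi.\label{eq:B}
\end{align}
The operators $B_e$ commute with each other, and we view their joint eigenvalues $(b_e)$ as a weighted graph. Informally, this graph records how much the state depends on each entry. Its degrees and its total weight are the operators $B_v\triangleq\sum_{e\ni v}B_e$ and $B_*\triangleq\sum_eB_e$.

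For a vertex set $W$, let $E_W\triangleq\prod_{e\subset W}E_e$. By \eqref{eq:inter}, we have the exact identity $\psi_t^z=E_\calK\psi_t$. It is hard to use directly, because the expansion of $E_\calK$ in the monomials $z^U\triangleq\prod_{v\in U}z_v$ has many terms that are not orthogonal. We make three changes. We suppress planted vertices of high weighted degree, we truncate the expansion, and we replace $z_v$ by
\begin{align*}
y_v\triangleq\frac{z_v-\delta}{1-\delta}.
\end{align*}
Note that $y_v=1$ if $z_v=1$, and $|y_v|\le2\delta$ otherwise. Under the product measure the monomials $y^U$ are orthogonal, and $\|y^U\|_\delta^2\le(2\delta)^{|U|}$.

Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\phi(0)=1$. Then $|1-\phi(x)|\le C|x|$. For Hermitian $Z$ we have $\|[e^{\mathrm ixZ},V]\|\le|x|\,\|[Z,V]\|$, so Fourier inversion gives
\begin{align}
\|[\phi(Z),V]\|\le C\|[Z,V]\|\quad\text{for every operator }V.\label{eq:lip}
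\end{align}
For constants $\kappa,\eta\in(0,1)$ chosen below, set
\begin{align*}
D\triangleq\eta/\delta,\qquad M\triangleq\delta^{-3/2},\qquad d\triangleq\lfloor\kappa\log(1/\delta)\rfloor .
\end{align*}
For small $\delta$ we have $4L\le D\le M$ and $d\ge2$. Define the cutoffs $w_v\triangleq\phi(B_v/D)$, $w_W\triangleq\prod_{v\in W}w_v$ and $w_*\triangleq\phi(B_*/M)$. For disjoint vertex sets $U$ and $J$, let
\begin{align*}
A_U^J\triangleq\sum_{W\subset U}(-1)^{|U\setminus W|}E_{W\cup J}\,w_W .
\end{align*}
The \emph{centered transfer operator} is
\begin{align*}
\Gamma=\Gamma(z)\triangleq\sum_{|U|\le d}y^UA_U^\emptyset .
\end{align*}
It acts only on the pair registers. We have $A^\emptyset_\emptyset=I$, and \eqref{eq:inter} gives $A_U^\emptyset\psi_0=0$ for $U\ne\emptyset$. Hence
\begin{align}
w_*\psi_0=\psi_0,\qquad\Gamma\psi_0=\psi_0.\label{eq:start}
\end{align}

Call a vector \emph{$J$-light} if it lies in the joint spectral subspace where $B_*\le2M$ and $B_v\le2D$ for all $v\in J$.

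\begin{lemma}[Norm bound]\label{lem:norm}
There are constants $\kappa$ and $C_1$, depending only on $L$, with the following property for every $\eta\in(0,1)$ and all small enough $\delta$. If $|J|\le2$, $0\le j\le d$ and $\xi$ is $J$-light, then
\begin{align}
\Big((2\delta)^j\sum_{|U|=j,\ U\cap J=\emptyset}\|A_U^J\xi\|^2\Big)^{1/2}\le C_1^{j+1}\eta^{j/2}\|\xi\|.\label{eq:norm}
\end{align}
If $J=\emptyset$ and $j\ge1$, the right side can be multiplied by $\delta^{1/4}/\eta$.
\end{lemma}

\begin{proof}
Assume $\|\xi\|=1$. In this proof, no constant depends on $\eta$.

\emph{Step 1: expansion over graphs.} For a set of pairs $F$, let $\Delta_F\triangleq\prod_{e\in F}\Delta_e$, and let $v(F)$ be the set of vertices it covers. Expand each $E_e$ as $I+\Delta_e$, and then sum over the sets $W$ with $v(F)\cap U\subset W\subset U$. This gives
\begin{align}
A_U^J=\sum_{F\subset\binom{U\cup J}2}\Delta_F\prod_{v\in U\cap v(F)}w_v\prod_{v\in U\setminus v(F)}(w_v-1).\label{eq:expand}
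\end{align}
Listing $U$ in increasing order identifies $F$ with a graph $H$ on the disjoint union $[j]\sqcup J$. Let $N_H$ be the left side of \eqref{eq:norm} when only the term of \eqref{eq:expand} corresponding to $H$ is kept. By Minkowski's inequality, it suffices to bound $\sum_HN_H$.

We have $\Delta_F^\dagger\Delta_F=\prod_{e\in F}B_e$, and all the $B_e$ and $w_v$ commute. So $N_H^2$ is at most the maximum of
\begin{align}
(2\delta)^j\sum_\iota\ \prod_{e\in H}b_{\iota(e)}\prod_{\substack{i\in[j]\\\text{not isolated}}}\Ind\{b_{\iota(i)}\le D\}\prod_{\substack{i\in[j]\\\text{isolated}}}\frac{Cb_{\iota(i)}}D\label{eq:count}
\end{align}
over all weights $b_e\in[0,4L]$ with total at most $2M$ and degrees $b_v\le2D$ for $v\in J$. Here $\iota$ ranges over the injections of $[j]\sqcup J$ into $[n]$ that fix $J$.

\emph{Step 2: counting weighted copies.} Take a maximum matching in the subgraph of $H$ induced on $[j]$, and let $\nu$ be its size. Let $s$ be the number of vertices of $[j]$ that are isolated in $H$. The $2\nu$ matched vertices and $J$ together cover every edge of $H$. Hence each of the other $j-2\nu-s$ non-isolated vertices of $[j]$ has a neighbor in this cover. Choose one such neighbor as its parent.

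In \eqref{eq:count}, keep the weights of the matching edges and of the edges to parents, and bound every other edge weight by $4L$. Then drop injectivity and sum over the images, starting with the unmatched vertices.
\begin{itemize}
\item A vertex with a parent contributes at most $2\delta\cdot2D=4\eta$, because the image of its parent has degree at most $2D$.
\item An isolated vertex contributes at most $2\delta\cdot4CM/D=8C\sqrt\delta/\eta$.
\item A matching edge contributes at most $(2\delta)^2\cdot4M=16\sqrt\delta$.
\end{itemize}
Let $|H|$ be the number of edges of $H$. With $\varepsilon\triangleq C\delta^{1/4}/\eta$ for a large enough $C$, we get
\begin{align*}
N_H\le(2\sqrt L)^{|H|}\,(4\eta)^{j/2}\,\varepsilon^{\nu+s}.
\end{align*}

\emph{Step 3: summing over graphs.} There are at most $2^j$ choices for the set of matched vertices, and at most $(2\nu+2)(j+2)$ pairs meet the cover. With $C_2\triangleq2(1+2\sqrt L)^2$, the sum of $(2\sqrt L)^{|H|}$ over all graphs with a given $\nu$ is therefore at most $C_2^{(\nu+1)(j+2)}$.

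Choose $\kappa\triangleq1/(8\log C_2)$. Then $C_2^d\le\delta^{-1/8}$, so $C_2^{d+2}\varepsilon\le1/2$ for small $\delta$. Consequently,
\begin{align*}
\sum_HN_H\le(4\eta)^{j/2}C_2^{j+2}\sum_{\nu\ge0}\big(C_2^{j+2}\varepsilon\big)^\nu\le2C_2^{j+2}(4\eta)^{j/2}.
\end{align*}
If $J=\emptyset$ and $j\ge1$, the only graph with $\nu=0$ is the empty graph, and it has $s\ge1$. In this case the sum is at most $3\varepsilon C_2^{2j+4}(4\eta)^{j/2}$. Both claims follow for a suitable $C_1$.
\end{proof}

We now fix $\eta$ so small that
\begin{align}
\theta\triangleq C_0C_1\sqrt\eta\le\min\{1/2,\,e^{-2/\kappa}\},\qquad\text{which gives}\qquad\theta^{d-1}\le C\delta^2.\label{eq:theta}
\end{align}
Apply Lemma~\ref{lem:slice} to the terms of $\Gamma$ with $|U|=j$, then the orthogonality of the $y^U$, and then Lemma~\ref{lem:norm}. Summing the geometric series in $\theta$, we obtain, for every $\emptyset$-light $\xi$,
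\begin{align}
\|\Gamma\xi-\xi\|_k\le C\delta^{1/4}\|\xi\|,\qquad\|\Gamma\xi\|_k\le C\|\xi\|.\label{eq:near}
\end{align}

\subsection{The Effect of One Query}

\begin{lemma}\label{lem:query}
If $\xi$ lies in the spectral subspace where $B_*\le M$, then
\begin{align*}
\|(\Gamma O-O^z\Gamma)\xi\|_k\le C\chi\delta^{3/2}\|\xi\|.
\end{align*}
\end{lemma}

\begin{proof}
The projections $\Pi_e$ are mutually orthogonal and commute with all the operators involved. It therefore suffices to prove the bound for $\Gamma V_e-V_e^z\Gamma$, for a fixed pair $e=\{u,v\}$ and a unit vector $\xi$.

\emph{Step 1: separating the endpoints.} If $U\cap e=\emptyset$ and $S\subset e$, the definition of $A$ gives $A^\emptyset_{U\cup S}=\sum_{J\subset S}(-1)^{|S\setminus J|}A_U^Jw_J$. Hence
\begin{align*}
\Gamma=\sum_{j=0}^d\sum_{J\subset e}a_{j,J}\,\Gamma_j^J\,w_J,
\end{align*}
where
\begin{align*}
\Gamma_j^J\triangleq\sum_{|U|=j,\ U\cap e=\emptyset}y^UA_U^J,\qquad a_{j,J}\triangleq\sum_{\substack{J\subset S\subset e\\|S|\le d-j}}(-1)^{|S\setminus J|}y^S .
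\end{align*}
The scalar $a_{j,J}$ depends only on $(z_u,z_v)$, and $\Gamma_j^J$ depends only on the other coordinates of $z$.

If $J\ne e$, then $\Gamma_j^J$ does not act on register $e$, so it commutes with $V_e$. If $J=e$, it acts on that register as the tensor factor $E_e$, so $\Gamma_j^eV_e=V'_e\Gamma_j^e$ by \eqref{eq:inter}. With $a'_{j,J}\triangleq a_{j,J}\big(\Ind\{J=e\}-z_uz_v\big)$, we obtain the exact identity
\begin{align}
\Gamma V_e-V_e^z\Gamma=\sum_{j=0}^d\sum_{J\subset e}\Big(a'_{j,J}\,(V'_e-V_e)\,\Gamma_j^Jw_J+a_{j,J}\,\Gamma_j^J\,[w_J,V_e]\Big).\label{eq:identity}
\end{align}

\emph{Step 2: the scalars.} Let $j\le d-2$. Then $a_{j,J}=y^J\prod_{i\in e\setminus J}(1-y_i)$. Since $z_i(1-y_i)=0$, we have $a'_{j,J}=0$ for $J\ne e$. The remaining coefficient is $a'_{j,e}=y_uy_v(1-z_uz_v)$. It vanishes if both endpoints are planted. Its absolute value is at most $2\delta$ if exactly one is planted, which has probability at most $2\delta$, and at most $4\delta^2$ if neither is. Thus
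\begin{align}
\|a'_{j,J}\|_\delta\le C\delta^{3/2}\qquad\text{for }j\le d-2.\label{eq:key}
\end{align}
For $j\in\{d-1,d\}$ we use only $|a'_{j,J}|\le4$. Finally, if $i\in J$, then $|a_{j,J}|\le2|y_i|$. So $\|a_{j,J}\|_\delta\le C\sqrt\delta$ for every $j$ and every $J\ne\emptyset$.

\emph{Step 3: the vectors.} The vector $w_J\xi$ is $J$-light and has norm at most $1$. The vector $[w_J,V_e]\xi$ vanishes for $J=\emptyset$. Otherwise, \eqref{eq:B} and \eqref{eq:lip} bound its norm by $C\chi/D\le C\chi\delta$.

This second vector is also $J$-light. Indeed, let $Z$ be one of $B_*,B_u,B_v$. The operator $V_e$ commutes with $Z-B_e$, and $0\preceq B_e\preceq4L$. So $V_e$ maps the spectral subspace $\{Z\le x\}$ into $\{Z\le x+4L\}$. As $4L\le D\le M$, both $w_JV_e\xi$ and $V_ew_J\xi$ are $J$-light.

\emph{Step 4: summation.} Each term of \eqref{eq:identity}, applied to $\xi$, is a polynomial in $z$ of degree at most $j+2$. By Lemma~\ref{lem:slice}, we can pass to the product measure at the cost of a factor $C_0^{j+3}$. Under that measure the scalars are independent of $\Gamma_j^J$. Orthogonality and Lemma~\ref{lem:norm} give $\|\Gamma_j^J\zeta\|_\delta\le C_1^{j+1}\eta^{j/2}\|\zeta\|$ for every $J$-light $\zeta$. Since $\|V'_e-V_e\|\le2\chi$, we conclude that
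\begin{align*}
\|(\Gamma V_e-V_e^z\Gamma)\xi\|_k\le C\sum_{j=0}^d\theta^j\big(\delta^{3/2}\cdot\chi+\sqrt\delta\cdot\chi\delta\big)+C\chi\theta^{d-1}.
\end{align*}
By \eqref{eq:theta}, this is at most $C\chi\delta^{3/2}$.
\end{proof}

\begin{rmk}
Both main error terms come from queries with a single planted endpoint. They have amplitude $\sqrt\delta$ and strength $\chi\delta$. These are the inverses of the two factors in the cost of Algorithm~\ref{alg:deg}.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We may assume $\rho\le1$. Since $[B_*,O]=\sum_e\Pi_e[B_e,V_e]$, the bounds \eqref{eq:B} and \eqref{eq:lip} give
\begin{align}
\|[w_*,O]\|\le C\chi/M=C\chi\delta^{3/2}.\label{eq:global}
\end{align}
Both $w_*$ and $\Gamma$ commute with the algorithm's own unitaries. Together with \eqref{eq:start} and \eqref{eq:global}, this shows that $\|w_*\psi_{\s Q}-\psi_{\s Q}\|\le C\rho$.

We now compare $\psi^z_t$ with $\Gamma w_*\psi_t$. They agree at $t=0$ by \eqref{eq:start}. Because $O^z$ is unitary, each query increases their distance by at most
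\begin{align*}
\|\Gamma w_*O\psi_t-O^z\Gamma w_*\psi_t\|_k\le\|\Gamma[w_*,O]\psi_t\|_k+\|(\Gamma O-O^z\Gamma)w_*\psi_t\|_k .
\end{align*}
The vector $[w_*,O]\psi_t$ is $\emptyset$-light, as in Step 3 above. So the first term is at most $C\chi\delta^{3/2}$, by \eqref{eq:near} and \eqref{eq:global}. Lemma~\ref{lem:query} gives the same bound for the second term. Hence $\|\psi^z_{\s Q}-\Gamma w_*\psi_{\s Q}\|_k\le C\rho$. Applying \eqref{eq:near} to $w_*\psi_{\s Q}$, we get
\begin{align*}
\|\psi^z_{\s Q}-\psi_{\s Q}\|_k\le C\big(\rho+\delta^{1/4}\big).
\end{align*}
If $\delta^{1/4}\le\rho^{1/3}$, this is at most $C\rho^{1/3}$. Otherwise, \eqref{eq:hybrid} gives the bound $2\rho^{1/3}$.
\end{proof}

\subsection{Recovery}

We prove item 1 of Theorem~\ref{thm:rec}, one term at a time.

For the first term, let $\Pi^z$ project onto the outcomes whose first output vertex lies in $\calK$. The null state does not depend on $z$, so $\|\Pi^z\psi_{\s Q}\|_k^2=\delta$. By Theorem~\ref{thm:stab},
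\begin{align*}
\sqrt{2/3}\le\|\Pi^z\psi^z_{\s Q}\|_k\le\sqrt\delta+C\rho^{1/3}.
\end{align*}
As $\delta\le1/12$, this gives $\s Q\ge c\,\delta^{-3/2}/\chi$.

For the second term, we use an adversary argument in the style of \cite{Amb02}. Regard $\Psi_t=(\psi_t^z)_z$ as a function on the vectors of weight $k$, with the inner product of $\|\cdot\|_k$. Let $\sigma_{uv}$ swap two coordinates of $z$, and let $\calN\triangleq\frac1n\sum_{u<v}(I-\sigma_{uv})$. Then $\calN\Psi_0=0$, and $\calN$ commutes with the algorithm's unitaries.

The matrix $[\calN,z_u]$ has entries $\pm1/n$ on the edges of a bipartite graph whose two sides have degrees $k$ and $n-k$. Its norm is therefore at most $\sqrt\delta$. It follows that $\|[\calN,O^z]\|\le4\chi\sqrt\delta$, and so
\begin{align}
\langle\Psi_{\s Q},\calN\Psi_{\s Q}\rangle\le4\s Q\chi\sqrt\delta.\label{eq:progress}
\end{align}

Next, take any function $f$ and any vertex $u$. Keeping only the points with $z_u=1$ and $z_v=0$, and using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we find
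\begin{align*}
\sum_{v\ne u}\|f-\sigma_{uv}f\|_k^2\ge\frac{n-k}2\|z_uf\|_k^2-k\|f\|_k^2 .
\end{align*}
Summed over all $u$, the left side equals $4n\langle f,\calN f\rangle$. Hence every set $S$ of $r$ vertices satisfies
\begin{align*}
\sum_{u\in S}\|z_uf\|_k^2\le16\langle f,\calN f\rangle+4\delta r\|f\|_k^2 .
\end{align*}
Apply this to the component of $\Psi_{\s Q}$ on which the output is $S$, and sum over $S$. The output projections commute with $\calN$, so \eqref{eq:progress} shows that the output $\hat S$ satisfies
\begin{align*}
\frac{2r}3\le\bE|\hat S\cap\calK|\le64\,\s Q\chi\sqrt\delta+4\delta r .
\end{align*}
Since $4\delta\le1/3$, we get $\s Q\ge r\delta^{-1/2}/(192\chi)$. This completes the proof of Theorem~\ref{thm:rec}.

\section{Conclusion and Outlook}

We determined the quantum query complexity of planted subgraph detection, up to a constant factor, throughout the regime \eqref{eq:regime}. The result allows decaying densities, and the optimal algorithm is efficient. Our results leave the following questions unanswered.
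\begin{itemize}
\item The lower bounds hold for every $k$, but we claim tightness only under \eqref{eq:regime}. A phase diagram for decaying densities outside this regime would also have to account for the edge-count test and the scan test.
\item When $\chi\to0$, the bounds of Theorem~\ref{thm:rec} do not match for $1\ll r\ll n/(k\chi^2)$. We expect the upper bound to be the truth. Proving this seems to require a direct-sum version of Theorem~\ref{thm:stab}.
\item Assumption \eqref{eq:L} excludes graphs in which $p/q$ grows polynomially. Small subgraphs become informative there, and the degree test may cease to be optimal.
\item The classical tests of \cite{HMP21} are non-adaptive, while Algorithm~\ref{alg:deg} makes its queries in sequence. It would be interesting to find the optimal tradeoff between the number of quantum queries and the number of rounds.
\end{itemize}

\end{document}
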